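\documentclass[10pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{notation}[lemma]{Notation}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathbb D}
\newcommand{\B}{\mathbb B}
\newcommand{\cN}{\mathcal N}
\newcommand{\cc}{\mathfrak c}
\newcommand{\e}{\mathrm e}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\br}{\mathbf r}
\newcommand{\bu}{\mathbf u}
\newcommand{\bg}{\boldsymbol\gamma}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}

\title{Quadratic convergence of Gauss--Newton's method\\ for neural network coders with superfluous neurons}
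\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Gauss--Newton's method for a linear inverse problem whose solution is encoded by a shallow sigmoid or tanh network with more neurons than necessary. The derivative then loses rank at the solution, and the iteration divides by outer weights that tend to zero. We show that the unmodified iteration nevertheless converges quadratically. For every injective forward operator, every number of superfluous neurons and almost every sparse solution, this holds for all starting points in a ball of radius $r$ except for a fraction $O(r^\kappa)$. The exceptional set cannot be avoided. For data with noise level $\delta$, the discrepancy principle gives the error $O(\delta)$ after at most $\log_2\log(1/\delta)$ steps. The proof rests on a small divisor theorem for analytic iterations whose quadratic part has a Jacobian determinant that is not identically zero.
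\end{abstract}

\section{Introduction}

Let $F$ be a bounded and injective linear operator from $\bX=L^2([0,1]^n)$ into a real Hilbert space $\bY$. Scherzer, Hofmann and Nashed \cite{SHN} replace the ill-posed equation $F\bx=\by$ by the \emph{coded equation}
\begin{equation}\label{eq:coded}
\cN(p):=F\Psi(p)=\by,\qquad
\Psi(p)(\vec x)=\sum_{j=1}^N\alpha_j\,\sigma(w_j^T\vec x+\theta_j),\qquad p=(\alpha_j,w_j,\theta_j)_{j=1}^N,
\end{equation}
and solve it by \emph{Gauss--Newton's method}
\begin{equation}\label{eq:gn}
p^{k+1}=p^k-\cN'(p^k)^\dagger\bigl(\cN(p^k)-\by\bigr).
\end{equation}
Here $\cN'(p)^\dagger$ is the Moore--Penrose inverse. Throughout this paper $\sigma$ is the sigmoid function or the hyperbolic tangent.

The analysis in \cite{SHN} needs $\Psi$ to be an immersion. As remarked there, it gives no guarantee for \emph{sparse solutions}, in which some of the $\alpha_j$ vanish. Such solutions exist as soon as $N$ is chosen larger than necessary. We ask what the iteration \eqref{eq:gn} itself does near them, without damping, truncation or removal of neurons. The closest earlier results are the following.
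\begin{itemize}
\item \emph{Regular solutions.} The linear independence conjectured in \cite{SHN} holds for irreducible networks. This goes back to Fukumizu \cite{Fuk}; see \cite{BGMP} for derivatives of all orders. Grohs and Tr\"odler \cite{GT} prove full rank and local superlinear convergence of Gauss--Newton's method for tanh networks of any depth. Vanishing outer weights are excluded there.
\item \emph{Singular solutions.} The classical results on Newton's method give linear convergence from special regions \cite{DKK,Gri}. Their extensions to nonisolated solutions \cite{IKS,FIS} concern points at which a Lipschitz error bound fails. At our sparse solutions such a bound holds.
\item \emph{Other iterations.} Quadratic convergence to nonisolated solutions is known for the Levenberg--Marquardt method under an error bound \cite{YF}, and for Newton's method with a Jacobian truncated to the correct rank \cite{Zeng}. See \cite{DJL} for a damped method under overparametrization. These modifications suppress the small singular values that \eqref{eq:gn} inverts. Gradient flow near the solution set of a network with too many neurons is studied in \cite{ZZL}.
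\end{itemize}

We prove that \eqref{eq:gn} switches off the superfluous neurons and converges quadratically, for a set of starting points of density one (Theorem~\ref{th:main}). No genericity of $F$ is required.

The mechanism is a delay. If $u^k$ denotes the error in the necessary neurons, then a superfluous neuron moves in step $k$ by a term of order $|u^k|^2$ divided by its outer weight. That weight was computed one step earlier and is approximately a quadratic form in $u^{k-1}$, so the quotient is usually tiny. However, the form need not be definite, and the direction of $u^k$ changes in every step. We therefore have to control infinitely many \emph{small divisors} along one orbit.

The paper is organized as follows. Section~\ref{sec:sparse} brings \eqref{eq:gn} into a normal form. Section~\ref{sec:div} proves a convergence theorem for general iterations of this form. Section~\ref{sec:nn} verifies its hypotheses for neural network coders and treats exact and noisy data.

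\section{Sparse solutions}\label{sec:sparse}

We put $m=n+1$ and $z_j=(w_j,\theta_j)\in\R^m$. The map
\[
\phi:\R^m\to\bY,\qquad \phi(w,\theta)=F\bigl[\vec x\mapsto\sigma(w^T\vec x+\theta)\bigr],
\]
is real analytic, and $\cN(p)=\sum_j\alpha_j\phi(z_j)$.

\begin{definition}[Sparse solution]
A finite family $z=(z_j)$ is \emph{admissible} if $w_j\ne0$ for all $j$ and $z_i\neq\pm z_j$ for $i\ne j$. Let $1\le M<N$. A solution $p^\dagger=(\alpha^\dagger,z^\dagger)$ of \eqref{eq:coded} is \emph{$M$-sparse} if $z^\dagger$ is admissible, $\alpha_i^\dagger\ne0$ for $i\le M$, and $\alpha_j^\dagger=0$ for $j>M$. The last $K=N-M$ neurons are called \emph{superfluous}. We write $\bx^\dagger=\Psi(p^\dagger)$.
\end{definition}

\begin{theorem}[{\cite[Proposition 2.3]{BGMP}}]\label{th:indep}
For admissible $z$, the functions $\vec x^{\,\nu}$ and $\vec x^{\,\nu}\tanh^{(k)}(w_j^T\vec x+\theta_j)$, for all $j$, $\nu\in\mathbb N_0^n$ and $k\in\mathbb N_0$, are linearly independent on every non-empty open subset of $\R^n$.
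\end{theorem}

The sigmoid function is an affine image of a rescaled tanh, and $F$ is injective. Hence the partial derivatives of $\phi$ of all orders, including order zero, at the points of an admissible family are linearly independent in $\bY$.

\begin{notation}[Dual basis]
For admissible $z$ let $T_z\subseteq\bY$ be spanned by $\phi$ and its first partial derivatives at $z_1,\dots,z_N$. We denote the dual basis by $\ba_j\in T_z$ and $\bb_j\in T_z^m$. Thus the orthogonal projection of $\by$ onto $T_z$ is
\[
\sum_j\bigl(\langle\ba_j,\by\rangle\,\phi(z_j)+\phi'(z_j)\langle\bb_j,\by\rangle\bigr).
\]
The dual basis depends analytically on $z$.
\end{notation}

The next lemma uses that the outer weights enter linearly, as in separable least squares \cite{GP}.

\begin{lemma}\label{le:step}
If $z$ is admissible and all $\alpha_j\ne0$, then one step of \eqref{eq:gn}, with arbitrary data $\by$, is
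\[
\alpha_j^+=\langle\ba_j,\by\rangle,\qquad z_j^+=z_j+\langle\bb_j,\by\rangle/\alpha_j .
\]
If some $\alpha_j$ vanish, the corresponding $z_j$ do not move. The other formulas then hold with the corresponding $\phi'(z_j)$ left out of the definition of $T_z$.
\end{lemma}
\begin{proof}
We have $\cN(p)+\cN'(p)(p^+-p)=\sum_j\bigl(\alpha_j^+\phi(z_j)+\alpha_j\phi'(z_j)(z_j^+-z_j)\bigr)$. Since $\cN(p)$ lies in the range of $\cN'(p)$, the step is the shortest vector $p^+-p$ for which this sum is the projection of $\by$ onto that range. Now compare coefficients.
\end{proof}

Near an $M$-sparse solution we use the coordinates
\[
\beta_i=\alpha_i-\alpha_i^\dagger,\quad e_i=z_i^\dagger-z_i\quad(i\le M),\qquad
\gamma_j=\alpha_j,\quad v_j=z_j-z_j^\dagger\quad(j>M),
\]
and we put $u=(\beta,e)\in\R^d$, where $d=(m+1)M$. Every point with $u=0$ and $\gamma=0$ is a solution. Let
\begin{equation}\label{eq:rem}
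\br=\sum_{l\le M}\alpha_l^\dagger\bigl(\phi(z_l^\dagger)-\phi(z_l)-\phi'(z_l)e_l\bigr)
=\frac12\sum_{l\le M}\alpha_l^\dagger\phi''(z_l^\dagger)[e_l,e_l]+O(|e|^3).
\end{equation}

\begin{lemma}[Normal form]\label{le:normal}
Let $p$ be close to $p^\dagger$. If all $\gamma_j\neq0$, then one step of \eqref{eq:gn} is
\begin{equation}\label{eq:normal}
\beta_i^+=\langle\ba_i,\br\rangle,\quad
e_i^+=\frac{\beta_ie_i-\langle\bb_i,\br\rangle}{\alpha_i^\dagger+\beta_i},\quad
\gamma_j^+=\langle\ba_j,\br\rangle,\quad
v_j^+=v_j+\frac{\langle\bb_j,\br\rangle}{\gamma_j}.
\end{equation}
For data $\by^\delta$ the same holds with $\br+\by^\delta-\by$ in place of $\br$. Moreover,
\begin{equation}\label{eq:eb}
|u|+|\gamma|\le C\|\cN(p)-\by\|_\bY,\qquad \|\Psi(p)-\bx^\dagger\|_{L^\infty}\le C(|u|+|\gamma|).
\end{equation}
The second inequality holds for arbitrary $v$.
\end{lemma}
\begin{proof}
Insert $\by=\sum_{l\le M}\alpha_l^\dagger(\phi(z_l)+\phi'(z_l)e_l)+\br$ into Lemma~\ref{le:step}. The first inequality holds because $\cN-\by$ vanishes for $(u,\gamma)=0$ and its derivative with respect to $(u,\gamma)$ is injective at $p^\dagger$. The second holds because $\sigma$ is bounded and Lipschitz continuous.
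\end{proof}

\begin{remark}
In \cite{SHN} the step is analyzed in the form $\Psi'(p)^\dagger F^{-1}(\cN(p)-\by)$. In general $\Psi'(p)^\dagger F^{-1}$ is an outer inverse different from $\cN'(p)^\dagger$. For exact data it produces the iteration \eqref{eq:gn} for $F=I$, so Theorem~\ref{th:main} covers both versions.
\end{remark}

\section{Small divisors}\label{sec:div}

This section does not refer to networks. We follow small complex polydiscs of starting points under the iteration and measure how small a polynomial can be on their images.

\subsection{Polynomial inequalities}

\begin{notation}
Let $d\ge2$. We write $\B(x,s)$ for the open complex Euclidean ball, $\B=\B(0,1)$, and $\D(x,s)$ for the open polydisc. Further, $\|f\|_E=\sup_E|f|$, and $C_d$ denotes constants depending only on $d$. For a bounded set $E\subset\C^d$ with non-empty interior, let $\cc(E)$ be the least $c\ge0$ such that
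\[
\|P\|_\B\le \e^{c\deg P}\|P\|_E\quad\text{for all polynomials }P\ne0.
\]
For compact $E\subset\B$, the number $\e^{-\cc(E)}$ is the capacity of Alexander and Taylor \cite{AT}.
\end{notation}

We recall four known facts.
\begin{enumerate}
\item[(F1)] \emph{Bernstein's inequality.} $\|P\|_{\B(x,s')}\le(s'/s)^{\deg P}\|P\|_{\B(x,s)}$ for $s'\ge s$.
\item[(F2)] \emph{Remez' inequality} \cite{BG}, combined with the Bernstein--Walsh inequality. If $\deg P\le k$ and $0<\varepsilon<1$, then $|P|\ge(\varepsilon/C_d)^k\|P\|_{\D(0,2)}$ on $[-1,1]^d$ outside a set of measure at most $\varepsilon$.
\item[(F3)] \emph{The Ohsawa--Takegoshi theorem} \cite{OT}. If $\psi$ is plurisubharmonic on $\C^d$, $|u_0|\le1$ and $\psi(u_0)=0$, then there is an entire function $h$ with $h(u_0)=1$ and
\[
\int_{\C^d}|h|^2\e^{-\psi}(1+|u|^2)^{-2d}\le C_d.
\]
This is the extension from a hypersurface $\{s=0\}$ with the weight $(1+|s|^2)^{-2}$, applied once for each coordinate.
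\item[(F4)] \emph{Lifting of segments.} If $f:\B(y,s)\to\C^d$ is holomorphic and $\|(f')^{-1}\|\le\Lambda$, then the image of $f$ contains $\B(f(y),s/\Lambda)$.
\end{enumerate}

\begin{lemma}\label{le:push}
The quantity $\cc(E)$ does not increase when $E$ is enlarged. Moreover:
\begin{enumerate}
\item[(i)] $\cc(\B(x,s))\le\log((1+|x|)/s)$ for $s\le1$, and $\cc(sE)\le\cc(E)+\log^+(1/s)$ for $s>0$.
\item[(ii)] If $Q:\C^d\to\C^d$ is quadratic and $\det Q'\not\equiv0$, then $\cc(Q(E))\le2\cc(E)+\cc(Q(\B))$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from (F1). For (ii) use $\|P\|_\B\le\e^{\cc(Q(\B))\deg P}\|P\circ Q\|_\B$ and $\deg(P\circ Q)\le2\deg P$.
\end{proof}

After a slight thickening of $E$, it suffices to test polynomials of bounded degree. The argument is that of Demailly's approximation theorem \cite{Dem}.

\begin{lemma}\label{le:finite}
Let $E\subseteq\overline{\B(0,2)}$, $D>d$ and $A\ge0$. Assume that $\|P\|_\B\le\e^A\|P\|_E$ whenever $\deg P\le D$. Then for $0<\rho\le1$ the $\rho$-neighborhood $E_\rho$ of $E$ satisfies
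\[
\cc(E_\rho)\le\frac{A+d\log(1/\rho)+C_d}{D-d}.
\]
\end{lemma}
\begin{proof}
Let $\deg P=k\ge1$ and $\|P\|_\B=|P(u_0)|=1$ with $|u_0|\le1$. Take $h$ from (F3) for $\psi=2(D-d)k^{-1}\log|P|$. By (F1) we have $\psi\le2(D-d)\log^+|u|$. Therefore $\int|h|^2(1+|u|^2)^{-D-d}<\infty$, and $h$ is a polynomial of degree less than $D$. The hypothesis and the mean value inequality on balls of radius $\rho$ give
\[
1\le\|h\|_\B\le\e^A\|h\|_E\le C_d\,\e^A\rho^{-d}\|P\|_{E_\rho}^{(D-d)/k}.\qedhere
\]
\end{proof}

In a space of polynomials of dimension $\nu$, no non-zero element vanishes to order $\nu$ at a general point. We need a quantitative version. The use of a Wronskian together with Kronecker's substitution is borrowed from Diophantine approximation \cite{Roth}.

\begin{lemma}\label{le:wronski}
Let $R\ge2$ be an integer and $0<\varepsilon<1$. Let $\mathcal V$ be a space of polynomials on $\C^d$ of degree less than $R$, with $\dim\mathcal V\le\nu$. Then all $\xi\in[-1,1]^d$ outside a set of measure at most $\varepsilon$ satisfy
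\[
\|f\|_{\D(\xi,s)}\ge s^\nu\varepsilon^{\nu R}\exp(-R^{C_d})\,\|f\|_{\D(0,1)}\quad\text{for all }f\in\mathcal V,\ 0<s\le1.
\]
\end{lemma}
\begin{proof}
We may assume that $1\le\nu=\dim\mathcal V\le R^d$. Give the monomial $\xi_1^{k_1}\cdots\xi_d^{k_d}$ the number $\iota=\sum_ik_iR^{i-1}$. These numbers are distinct and less than $R^d$. The operator $\mathcal E=\sum_iR^{i-1}\xi_i\partial_i$ multiplies the monomial with number $\iota$ by $\iota$.

Let $(c_{a\iota})$ be the coefficient matrix of a basis $f_1,\dots,f_\nu$. For a set $S$ of $\nu$ columns let $\pi_S$ be the corresponding minor, and let $\Sigma(S)<R^{2d}$ be the sum of the numbers in $S$. Change the basis so that a submatrix with largest $|\pi_S|$ becomes the identity. Then $\max|\pi_S|=1$, and $|c_{a\iota}|\le1$ by Cramer's rule. Put
\[
W=\det(\mathcal E^{b-1}f_a)_{a,b=1}^\nu,\qquad \Lambda=2^{\nu+1}\nu!\,R^{d\nu^2}.
\]

We first bound $W$ from below. For $i\in\mathbb N_0$ let $S_i$ maximize $|\pi_S|\Lambda^{-i\Sigma(S)}$. The integers $\Sigma(S_i)$ do not increase with $i$. Hence $\Sigma(S_{i-1})=\Sigma(S_i)=\Sigma(S_{i+1})$ for some $1\le i\le2R^{2d}$, and then $S_i$ is also a maximizer for $i-1$ and $i+1$. With $\lambda=\Lambda^{-i}$ it follows that
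\[
|\pi_S|\lambda^{\Sigma(S)}\le\Lambda^{-1}|\pi_{S_i}|\lambda^{\Sigma(S_i)}\quad\text{whenever }\Sigma(S)\ne\Sigma(S_i).
\]
Multiply the matrix $(c_{a\iota}\lambda^\iota)$ from the left by the inverse of its submatrix with columns $S_i$. Exchanging one element of $S_i$ changes the sum, so by Cramer's rule all entries outside these columns now have modulus at most $1/\Lambda$.

At $\xi^0=(\lambda,\lambda^R,\dots,\lambda^{R^{d-1}})$ the monomial with number $\iota$ equals $\lambda^\iota$. Thus $W(\xi^0)$ is $\pi_{S_i}\lambda^{\Sigma(S_i)}$ times the determinant of a matrix that differs entrywise by at most $R^{d\nu}/\Lambda$ from the Vandermonde matrix of $S_i$. The Vandermonde determinant is a non-zero integer, and by the choice of $\Lambda$ the perturbation changes it by at most $1/2$. Therefore
\[
|W(\xi^0)|\ge\tfrac12|\pi_{S_i}|\lambda^{\Sigma(S_i)}\ge\tfrac12\lambda^{R^{2d}}\ge\exp(-R^{C_d}).
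\]

Since $\deg W\le\nu R$, (F2) gives $|W(\xi)|\ge\varepsilon^{\nu R}\exp(-R^{C_d})$ outside a set of measure at most $\varepsilon$. Take such a $\xi$ and $f\in\mathcal V$, and compute the coordinates of $f$ from the values $\mathcal E^{b-1}f(\xi)$ by Cramer's rule. This gives
\[
\|f\|_{\D(0,1)}\le\exp(R^{C_d})\,|W(\xi)|^{-1}\max_{1\le b\le\nu}|\mathcal E^{b-1}f(\xi)|.
\]
By Cauchy's estimates the maximum is at most $(2d\nu R^d/s)^\nu\|f\|_{\D(\xi,s)}$.
\end{proof}

\subsection{Restriction to smaller polydiscs}

The following lemma is the central step. It says that $\cc$ of the image hardly increases when a polydisc is replaced by a much smaller one with a typical real center.

\begin{lemma}\label{le:restrict}
There is a constant $C_1=C_1(d)\ge16$ with the following property. Let $D\ge C_1$ be an integer, $L\ge D^{C_1}$, $0\le a\le1$, and
\begin{equation}\label{eq:teps}
t=\exp(-L/D^{d+1}),\qquad \varepsilon=\exp(-L/D^{2d+4}).
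\end{equation}
Let $x_*\in\R^d$, and let $\chi:\D(x_*,t^4)\to\C^d$ be holomorphic with
\begin{equation}\label{eq:chart}
|\chi|\le2,\qquad\|(\chi')^{-1}\|\le\e^{(d+2)L},\qquad\cc\bigl(\chi(\D(x_*,t^5))\bigr)\le aL.
\end{equation}
Let $h$ be a polynomial of degree at most $d$. Then each of the following statements holds for all real $x\in\D(x_*,t^5)$ outside a set of measure at most $\varepsilon t^{5d}$:
\begin{enumerate}
\item[(i)] $\cc\bigl(\chi(\D(x,t^{11}))\bigr)\le(a+C_1/D)L$.
\item[(ii)] $|h(\chi(x))|\ge\e^{-(d+1/2)L}\|h\|_\B$, and $|h\circ\chi-h(\chi(x))|\le\frac14|h(\chi(x))|$ on $\D(x,t^6)$.
\end{enumerate}
\end{lemma}
\begin{proof}
All estimates below hold once $C_1$ is large enough. Note that $t\ge\e^{-L/12}$. Write $x=x_*+t^5\xi$ and $R=4D^{d+2}$, so that $t^R=\e^{-4DL}$.

Let $\deg P\le D$ and $\|P\|_\B=1$. As a function of $\xi$, the composition $P\circ\chi$ is bounded by $2^D$ on $\D(0,1/t)$. Its Taylor polynomial $TP$ of order $R-1$ at $\xi=0$ therefore satisfies
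\begin{equation}\label{eq:taylor}
\|P\circ\chi-TP\|_{\D(0,2)}\le2^{D+1}(2t)^R\le\e^{-3DL}.
\end{equation}

(i) By \eqref{eq:chart} and \eqref{eq:taylor} we have $\|TP\|_{\D(0,1)}\ge\frac12\e^{-aDL}$. Apply Lemma~\ref{le:wronski} to the space $\{TP:\deg P\le D\}$ with $\nu=D^{d+1}$ and $s=t^7$. The factor in that lemma is $\e^{-7L}\e^{-4L/D}\exp(-R^{C_d})\ge\e^{-9L}$. For non-exceptional $x$ put $E=\chi(\D(x,t^{12}))$. Using \eqref{eq:taylor} again, we obtain
\[
\|P\|_\B\le\e^{(aD+10)L}\|P\|_E\quad\text{whenever }\deg P\le D.
\]
By (F4), $\chi(\D(x,t^{11}))$ contains $E_\rho$ for $\rho=\e^{-(d+3)L}\le t^{12}\e^{-(d+2)L}$. Lemma~\ref{le:finite} gives (i).

(ii) Assume $\|h\|_\B=1$. Then $S:=\|Th\|_{\D(0,2)}\ge\frac12\e^{-dL}$. By (F2), outside a set of $\xi$ of measure at most $\varepsilon$,
\[
|Th(\xi)|\ge(\varepsilon/C_d)^RS=t^{4/D}C_d^{-R}S\ge t^{1/2}S.
\]
By Schwarz' lemma, $|Th-Th(\xi)|\le2tS$ on $\D(\xi,t)$. Together with \eqref{eq:taylor} this gives (ii).
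\end{proof}

\subsection{Convergence of iterations with small divisors}

We consider the iteration
\begin{equation}\label{eq:model}
u^{k+1}=U(u^k,v^k),\qquad\gamma_j^{k+1}=\Gamma_j(u^k,v^k),\qquad v_j^{k+1}=v_j^k+V_j(u^k,v^k)/\gamma_j^k,
\end{equation}
where $u\in\R^d$, $\gamma_j\in\R$, $v_j\in\R^m$, and $j$ runs through $K$ indices. The maps $U,\Gamma_j,V_j$ are real analytic near the origin and of order $O(|u|^2)$. We denote by $Q_v$ and $q_{j,v}$ the terms of degree two in $u$ of $U(\cdot,v)$ and $\Gamma_j(\cdot,v)$.

\begin{theorem}\label{th:div}
Assume that
\begin{equation}\label{eq:cond}
\det Q_0'\not\equiv0\quad\text{and}\quad q_{j,0}\not\equiv0\ \text{ for all }j.
\end{equation}
Then there are $C,r_0>0$ and $\kappa=\kappa(d,m,K)>0$ such that the following holds for $0<r<r_0$ and $\mu_k=r^{2^k/12}$. For all starting points in the ball of radius $r$ around the origin, except for a fraction $Cr^\kappa$ of its volume, the iteration \eqref{eq:model} is well-defined, $|u^0|>r^2$, and for all $k$ and $j$
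\begin{equation}\label{eq:orbit}
|u^k|\le\mu_k^{10},\quad |u^k|^2\le\mu_k^8|\gamma_j^k|,\quad|v^{k+1}-v^k|\le\mu_k^6,\quad
\min\{|u^{k+1}|,|\gamma_j^{k+1}|\}\ge\mu_k|u^k|^2 .
\end{equation}
\end{theorem}

\begin{proof}
We extend the maps holomorphically and fix $C_0\ge1$ with $|U|\le C_0|u|^2$. The constants $c,C$ below do not depend on $k$ or $r$.

\emph{Step 1: Parameters.} Put
\[
L_k=\frac{2^k\log(1/r)}{12(d+3)},\qquad D_k=(k+k_0)^2,\qquad a_k=\frac12+\sum_{i<k}\frac{C_1+1}{D_i},
\]
and define $t_k,\varepsilon_k$ by \eqref{eq:teps}. Choose $k_0=k_0(d)$ so large that $D_k\ge C_1$, $a_k\le1$ and $(D_{k+1}/D_k)^{2d+4}\le8/7$ for all $k$. Then
\[
\mu_k=\e^{-(d+3)L_k},\qquad t_k\ge\e^{-L_k/12},\qquad t_k^2\le t_{k+1}\le t_k^{7/4},\qquad\varepsilon_{k+1}\le\varepsilon_k^{7/4}.
\]
As $r\to0$, the quotient of $L_k$ by any fixed power of $D_k$ tends to infinity uniformly in $k$. Thus $L_k\ge D_k^{C_1}$ for small $r$, and we can absorb constants uniformly in $k$. Finally define $\tau=r^\kappa:=\varepsilon_0^{1/(mK+1)}$. Note that $\tau\ge t_0\ge\mu_0$.

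We discard the starting points with $|u^0|<\tau r$, or with $|\gamma_j^0|<\tau r$ for some $j$. They form a fraction at most $C\tau$. From now on $\gamma^0$ is fixed, and we write $u^0=rx$.

\emph{Step 2: The induction hypothesis.} We describe the state at time $k$ as a function of $x$ and of the \emph{current} value $v^k$. We construct compact sets $G_k$ of real pairs $(x,v)$, with $|x|\le1$ and $|v|\le Cr/\tau$, and holomorphic maps $\bu_k,\bg_k$ on
\[
\Omega_k=\bigcup_{(x,v)\in G_k}\D(x,t_k^4)\times\D(v,\mu_k^2).
\]
They commute with complex conjugation and have the following properties.
\begin{enumerate}
\item[(a)] On $\Omega_k$ we have $C_0|\bu_k|\le\mu_k^{10}$, $\bg_{k,j}\ne0$ and $|\bu_k|^2\le\mu_k^8|\bg_{k,j}|$.
\item[(b)] For $(x,v)\in G_k$ the number $\varrho=|\bu_k(x,v)|$ is positive, and $|\bu_k|\le2\varrho$ on $\D(x,t_k^4)\times\D(v,\mu_k^2)$.
\item[(c)] For $(x,v)\in G_k$ the map $\chi=\bu_k(\cdot,v)/\varrho$ satisfies \eqref{eq:chart} with $x,a_k,D_k,L_k$ in place of $x_*,a,D,L$.
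\end{enumerate}
We start with $G_0=\{\tau\le|x|\le1,\ |v|\le r\}$, $\bu_0(y,w)=ry$ and $\bg_0=\gamma^0$. Here $\chi(y)=y/|x|$. Properties (a)--(c) follow from $r=\mu_0^{12}$, $\tau\ge t_0$ and Lemma~\ref{le:push}(i).

Assume that (a)--(c) hold for $k$. On $\Omega_k$ define
\[
H_k(y,w)=\Bigl(y,\ \bigl(w_j+V_j(\bu_k(y,w),w)/\bg_{k,j}(y,w)\bigr)_j\Bigr).
\]
By (a), $H_k$ moves points by at most $\mu_k^6$. Let $(x,v)\in G_k$. By Cauchy's estimates, on $\D(x,t_k^4)\times\D(v,\mu_k^2/2)$ the $w$-derivative of the second component of $H_k$ is $I+O(\mu_k^4)$. By the contraction principle, every point of $\D(x,t_k^4)\times\D(v,\mu_k^2/4)$ has exactly one preimage in $\Omega_k$, and this preimage depends holomorphically on the point. On the union of the latter sets we define
\[
\bu_{k+1}(H_k(y,w))=U(\bu_k(y,w),w),\qquad\bg_{k+1}(H_k(y,w))=\Gamma(\bu_k(y,w),w).
\]
These maps again commute with conjugation. We also see that $H_k$ is injective on $G_k$, with real Jacobian determinant at least $1-C\mu_k^4$.

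\emph{Step 3: The excluded set.} Let $\mathcal H_v$ consist of $\det Q_v'$, the forms $q_{j,v}$ and the components of $Q_v$. These are homogeneous polynomials of degree at most $d$. By \eqref{eq:cond} they satisfy $\|h\|_\B\ge c$ for small $v$. Let $Z_k$ be the set of $(x,v)\in G_k$ at which, with $\chi$ from (c), one of the following conditions fails:
\begin{gather}
\cc\bigl(\chi(\D(x,t_k^{11}))\bigr)\le(a_k+C_1/D_k)L_k+\log2,\label{eq:good1}\\
|h(\chi(x))|\ge\e^{-(d+1)L_k},\qquad\|h\circ\chi-h(\chi(x))\|_{\D(x,t_k^6)}\le\tfrac14|h(\chi(x))|\qquad(h\in\mathcal H_v).\label{eq:good2}
\end{gather}
These conditions are closed, so $G_k\setminus Z_k$ is compact.

Fix $v$ and tile $\R^d$ by half-open cubes of side $t_k^5$. At most $Ct_k^{-5d}$ cubes meet the slice $\{x:(x,v)\in G_k\}$. In each of them choose a point $x_*$ of the slice and apply Lemma~\ref{le:restrict} there. By (b), the map $\chi$ that belongs to another point of the slice in this cube is $s$ times the one that belongs to $x_*$, with $s\ge1/2$. This costs at most $\log2$ in part (i) of the lemma and a factor $2^{-d}$ in the lower bound of part (ii). Hence the slice of $Z_k$ has measure at most $C\varepsilon_k$, and
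\begin{equation}\label{eq:Z}
\operatorname{vol}(Z_k)\le C\varepsilon_k(r/\tau)^{mK}.
\end{equation}

We put $G_{k+1}=H_k(G_k\setminus Z_k)$. The bound $|v|\le Cr/\tau$ holds with one constant for all $k$, because $H_0$ moves points by $O(r/\tau)$ and $\sum_{k\ge1}\mu_k^6\le2r$.

\emph{Step 4: The induction step.} Let $(x,v)\in G_k\setminus Z_k$ and $(x,v^+)=H_k(x,v)$. A point $(y,w^+)$ of $\D(x,t_k^6)\times\D(v^+,\mu_k^4)$ has a preimage $(y,w)$ with $|w-v|\le C\mu_k^4$. By (b) and Schwarz' lemma, $\bu_k(y,w)=\varrho(\chi(y)+O(\mu_k^2))$. Since $\varrho\le\mu_k^{10}$, it follows that
\begin{equation}\label{eq:next}
\bu_{k+1}(y,w^+)=\varrho^2\bigl(Q_v(\chi(y))+O(\mu_k^2)\bigr),\qquad
\bg_{k+1,j}(y,w^+)=\varrho^2\bigl(q_{j,v}(\chi(y))+O(\mu_k^2)\bigr).
\end{equation}
In particular this holds on $\D(x,t_{k+1}^4)\times\D(v^+,\mu_{k+1}^2)$. The error $\mu_k^2=\e^{-(2d+6)L_k}$ is negligible compared with the lower bound in \eqref{eq:good2}. With $\varrho^+=|\bu_{k+1}(x,v^+)|$ we therefore get
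\begin{equation}\label{eq:lower}
\mu_k\varrho^2\le\varrho^+\le C_0\varrho^2,\qquad|\bu_{k+1}|\le2\varrho^+,\qquad|\bg_{k+1,j}|\ge\mu_k\varrho^2.
\end{equation}
This proves (b) for $k+1$. Property (a) follows from
\[
C_0|\bu_{k+1}|\le(C_0\sup|\bu_k|)^2\le\mu_{k+1}^{10},\qquad
|\bu_{k+1}|^2/|\bg_{k+1,j}|\le C\mu_k^{19}\le\mu_{k+1}^8.
\]

For (c) let $f=\bu_{k+1}(\cdot,v^+)/\varrho^2$. By \eqref{eq:chart} and by \eqref{eq:good2} for $h=\det Q_v'$, the inverse of $(Q_v\circ\chi)'$ has norm at most $C\e^{(2d+3)L_k}$ on $\D(x,t_k^6)$. By \eqref{eq:next} and Cauchy's estimates, $f'$ differs from $(Q_v\circ\chi)'$ on $\D(x,t_k^7)$ by at most $C\mu_k^2t_k^{-6}\le\e^{-(2d+5)L_k}$. Hence
\[
\|(f')^{-1}\|\le C\e^{(2d+3)L_k}\quad\text{on }\D(x,t_k^7)\supseteq\D(x,t_{k+1}^4).
\]
The new normalized map is $\chi^+=sf$ with $s=\varrho^2/\varrho^+\ge1/C_0$. It thus satisfies the first two conditions in \eqref{eq:chart} for $k+1$.

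Let $y\in\D(x,t_k^{11})$. By (F4), the image of $\B(y,t_k^{11})$ under $f$ contains the ball of radius $c\,\e^{-(2d+4)L_k}$ around $f(y)$. By \eqref{eq:next}, this ball contains $Q_v(\chi(y))$. Since $2t_k^{11}\le t_{k+1}^5$, we obtain
\[
\chi^+(\D(x,t_{k+1}^5))\supseteq s\,Q_v\bigl(\chi(\D(x,t_k^{11}))\bigr).
\]
By \eqref{eq:cond} and the inverse function theorem, $Q_v(\B)$ contains a fixed ball for all small $v$. Lemma~\ref{le:push} and \eqref{eq:good1} now give
\[
\cc\bigl(\chi^+(\D(x,t_{k+1}^5))\bigr)\le2(a_k+C_1/D_k)L_k+C\le a_{k+1}L_{k+1}.
\]
This completes the induction.

\emph{Step 5: The surviving orbits.} Suppose that $(x,v^0)\in G_0$ and that the points $(x,v^k)$ defined by $(x,v^{k+1})=H_k(x,v^k)$ avoid $Z_k$ for all $k$. Then $(\bu_k(x,v^k),\bg_k(x,v^k),v^k)$ is the orbit of \eqref{eq:model}, and \eqref{eq:orbit} follows from (a) and \eqref{eq:lower}.

The compositions $H_{k-1}\circ\dots\circ H_0$ are injective on the points that survive $k$ steps, with Jacobian determinant at least $1/2$. By \eqref{eq:Z}, the points of $G_0$ that are excluded at some step have measure at most
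\[
2\sum_k\operatorname{vol}(Z_k)\le C\varepsilon_0(r/\tau)^{mK}=C\tau r^{mK}.
\]
Returning to $u^0=rx$ and integrating over $\gamma^0$ gives a fraction $C\tau$ of the ball.
\end{proof}

\begin{remark}
Estimates like Lemma~\ref{le:push}(ii) are standard in complex dynamics \cite{Gue,GZ}. For the iteration of one fixed quadratic map they bound the fraction of starting points that are bad at a given step by a power of $r$. That bound is the same at every step and cannot be summed. Lemma~\ref{le:restrict} replaces it by the summable fractions $\varepsilon_k$, at the summable cost $C_1/D_k$.
\end{remark}

\section{Neural network coders}\label{sec:nn}

\subsection{Non-degeneracy}

We verify \eqref{eq:cond} by using only second derivatives in the direction $\omega=(0,\dots,0,1)\in\R^m$ of the bias.

\begin{definition}[Non-degenerate inner weights]
For admissible $z$ put
\[
A_{jl}=\langle\ba_j,\partial_\theta^2\phi(z_l)\rangle,\qquad B_{jl}=\omega^T\langle\bb_j,\partial_\theta^2\phi(z_l)\rangle .
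\]
We call $z$ \emph{non-degenerate} if $\det(A_{il})_{i,l\le M}\ne0$ and if, for every $j>M$, the vectors $(A_{jl})_{l\le M}$ and $(B_{jl})_{l\le M}$ are non-zero.
\end{definition}

The condition on $B$ is needed only for part (ii) of Theorem~\ref{th:main}.

\begin{lemma}\label{le:cond}
If $z^\dagger$ is non-degenerate, then \eqref{eq:normal} is an iteration of the form \eqref{eq:model} that satisfies \eqref{eq:cond}. Moreover, the quadratic term of each $V_j(\cdot,0)$ is non-zero.
\end{lemma}
\begin{proof}
The form \eqref{eq:model} is clear from \eqref{eq:rem}. If $e_l=\omega$ and the other $e_i$ vanish, then the quadratic terms of $\Gamma_j(\cdot,0)$ and $\omega^TV_j(\cdot,0)$ equal $\alpha_l^\dagger A_{jl}/2$ and $\alpha_l^\dagger B_{jl}/2$.

At the point with $e_i=\omega$ and $\beta_i=s\alpha_i^\dagger$ for all $i\le M$, the derivative with respect to $(\beta,e)$ is
\[
Q_0'=\begin{pmatrix}0&P\\E&sI+S\end{pmatrix},
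\]
where $P,E,S$ do not depend on $s$ and $PE=(A_{il})_{i,l\le M}$. Taking the Schur complement, we find $\det Q_0'=(-1)^Ms^{M(m-1)}(\det(PE)+O(1/s))$, which is non-zero for large $s$.
\end{proof}

\begin{lemma}\label{le:generic}
Let $F$ be any bounded injective operator and $1\le M<N$.
\begin{enumerate}
\item[(i)] All $z\in\R^{mN}$ outside the zero set of a non-zero real analytic function are non-degenerate.
\item[(ii)] If $N\ge2M$, the same holds with respect to $(z_{M+1},\dots,z_N)$ for \emph{every} admissible $(z_1,\dots,z_M)$.
\end{enumerate}
\end{lemma}
\begin{proof}
After multiplication by the Gram determinant of the basis of $T_z$, the functions $A_{jl}$ and $B_{jl}$ are analytic on all of $\R^{mN}$. It therefore suffices to verify each condition at one admissible point. Since the superfluous neurons can be permuted, it suffices to treat one index $j>M$.

We let neurons collide in clusters of size $\nu$. For (i) we take one cluster with $\nu=N$. For (ii) we take the clusters $\{l,M+l\}$, $l\le M$, with $\nu=2$, and the remaining neurons stay single. Choose an admissible family of centers $\zeta$, one for each cluster and each single neuron. In case (ii) the center of $\{l,M+l\}$ is the given $z_l$. Single neurons sit at their centers. The members of a cluster sit at
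\[
\zeta+h(s_i-s_1)\omega,\qquad i=1,\dots,\nu,
\]
where $s_1,\dots,s_\nu$ are the zeros of the Chebyshev polynomial $T_\nu$. This configuration is admissible for small $h>0$.

\emph{Size of the dual basis.} To $\psi\in\bY$ associate $f=\langle\psi,\phi(\cdot)\rangle$ and the data $(f(z_j),h\nabla f(z_j))_j$. Let data of norm one be given. At each center they are interpolated by a polynomial of degree less than $2\nu$ in the variable $(\,\cdot-\zeta)/h$, with bounded coefficients. For this we use Hermite interpolation along the line and Lagrange interpolation for the transversal derivatives.

By Theorem~\ref{th:indep}, there is a $\psi$ with $\|\psi\|\le Ch^{1-2\nu}$, depending linearly on the data, for which these polynomials are the Taylor polynomials of order $2\nu-1$ of $f$ at the centers. The Taylor remainders change the data by $O(h^{2\nu}\|\psi\|)=O(h)$. By a Neumann series the data are attained exactly, with a bound of the same order. Projection onto $T_z$ preserves the data and does not increase the norm. Hence
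\[
\|\ba_j\|+h^{-1}\|\omega^T\bb_j\|\le Ch^{1-2\nu}.
\]

\emph{The limit $h\to0$.} Fix a cluster with center $\zeta$. By the last bound, the derivative of order $2\nu$ of the function $s\mapsto\langle\ba_j,\phi(\zeta+h(s-s_1)\omega)\rangle$ is $O(h)$. So this function differs by $O(h)$ in $C^2([-1,1])$ from its Hermite interpolant at $s_1,\dots,s_\nu$. The same applies to $h^{-1}\omega^T\bb_j$. If $j$ is not in the cluster, both interpolants vanish. Otherwise, numbering the cluster by $1,\dots,\nu$, they are the Hermite--Fej\'er polynomials \cite{Fej}
\[
\eta_j(s)=(1-ss_j)\Bigl(\frac{T_\nu(s)}{\nu(s-s_j)}\Bigr)^2,\qquad
\hat\eta_j(s)=(1-s_j^2)(s-s_j)\Bigl(\frac{T_\nu(s)}{\nu(s-s_j)}\Bigr)^2 .
\]
Thus for $l$ in the cluster we have $h^2A_{jl}\to\eta_j''(s_l)$ and $hB_{jl}\to\hat\eta_j''(s_l)$ if $j$ is in the cluster, and $h^2A_{jl}\to0$ otherwise. These limits do not depend on $F$.

For $j\ne l$ the formulas give $\eta_j''(s_l)>0$ and $\hat\eta_j''(s_l)\ne0$. This verifies the conditions for $j=M+1$ and small $h$. Since $\sum_j\eta_j=1$, we also have
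\[
\eta_l''(s_l)=-\sum_{j\ne l}\eta_j''(s_l).
\]
Every cluster contains a superfluous neuron. Hence the limit of $h^2(A_{il})_{i,l\le M}$ is strictly diagonally dominant by columns, and therefore invertible.
\end{proof}

\subsection{Local convergence with superfluous neurons}

\begin{theorem}[Quadratic convergence to sparse solutions]\label{th:main}
Let $F:\bX\to\bY$ be linear, bounded and injective, and let $1\le M<N$. Let $p^\dagger$ be an $M$-sparse solution with non-degenerate $z^\dagger$; by Lemma~\ref{le:generic}, almost every $z^\dagger$ is non-degenerate. Then there are $c,C,r_0>0$ and $\kappa=\kappa(n,M,N)>0$ such that the following holds for the ball $\mathcal B(p^\dagger;r)$, $0<r<r_0$.
\begin{enumerate}
\item[(i)] There is a set $\mathcal G_r\subseteq\mathcal B(p^\dagger;r)$ of relative volume at least $1-Cr^\kappa$ such that, for $p^0\in\mathcal G_r$, the iterates \eqref{eq:gn} converge to an $M$-sparse solution $p^\infty$ with $\Psi(p^\infty)=\bx^\dagger$. For all $k\ge0$,
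\[
|p^k-p^\infty|\le Cr^{2^{k-1}},\qquad
\|\Psi(p^{k+1})-\bx^\dagger\|_\bX\le C\|\Psi(p^k)-\bx^\dagger\|_\bX^2 .
\]
\item[(ii)] The first step is unbounded on $\mathcal B(p^\dagger;r)$, and $|p^1-p^0|\ge1$ on a subset of relative volume at least $cr$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) By Lemma~\ref{le:cond} we can apply Theorem~\ref{th:div}. Let $\mathcal G_r$ be the set of starting points obtained there. From \eqref{eq:normal} we have $|u^{k+1}|+|\gamma^{k+1}|\le C|u^k|^2$. Together with \eqref{eq:orbit} this shows that $(u^k,\gamma^k,v^k)$ converges to a point $(0,0,v^\infty)$, with error at most $C\mu_k^6=Cr^{2^{k-1}}$. The limit is $M$-sparse because admissibility is an open condition. The estimate in $\bX$ follows from \eqref{eq:eb} and the boundedness of $F$.

(ii) Fix $j>M$. By Lemma~\ref{le:cond} we have $|V_j(u,v)|\ge c'r^2$ for a fixed fraction of the $u$ with $|u|<r/2$ and all $|v|<r/2$, with some $c'>0$. For these, and for $|\gamma|<r/2$ with non-zero entries and $|\gamma_j|\le c'r^2$, the step in $v_j$ has length at least one. Its length tends to infinity as $\gamma_j\to0$.
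\end{proof}

Thus the conclusion of (i) fails on part of every neighborhood of $p^\dagger$, and the exceptional fraction lies between two powers of $r$. The same set $\mathcal G_r$ serves for all sufficiently accurate data.

\begin{theorem}[Noisy data]\label{th:noise}
In the setting of Theorem~\ref{th:main} there are $\lambda_0,C>0$ such that, after decreasing $r_0$, the following holds. Let $p^0\in\mathcal G_r$, $0<\delta\le r^4$, $\|\by^\delta-\by\|_\bY\le\delta$ and $\lambda\ge\lambda_0$. Let $\tilde p^k$ be the iterates \eqref{eq:gn} with data $\by^\delta$ and $\tilde p^0=p^0$. Then there is a first index $k_*$ with $\|\cN(\tilde p^{k_*})-\by^\delta\|_\bY\le\lambda\delta$, and
\[
k_*\le\log_2\log(1/\delta),\qquad\|\Psi(\tilde p^{k_*})-\bx^\dagger\|_{L^\infty}\le C\lambda\delta .
\]
\end{theorem}
\begin{proof}
We compare with the orbit for exact data. Let $\Delta_k$ be the largest of the numbers $|\tilde u^k-u^k|/|u^k|$, $|\tilde\gamma_j^k/\gamma_j^k-1|$ and $|\tilde v^k-v^k|$. As long as $\Delta_k\le\mu_0$, Lemma~\ref{le:normal} and \eqref{eq:orbit} give
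\begin{equation}\label{eq:diff}
\begin{aligned}
|\tilde u^{k+1}-u^{k+1}|+|\tilde\gamma^{k+1}-\gamma^{k+1}|&\le C(\Delta_k|u^k|^2+\delta),\\
|\tilde v^{k+1}-v^{k+1}|&\le\Delta_k+C\mu_k^8(\Delta_k+\delta|u^k|^{-2}).
\end{aligned}
\end{equation}
By the last inequality in \eqref{eq:orbit}, this implies $\Delta_{k+1}\le\mu_k^{-2}(\Delta_k+\delta|u^k|^{-2})$.

The sequence $|u^k|$ decreases to zero and $|u^0|^2>\delta$. Let $\ell$ be the last index with $|u^\ell|^2>\delta$. For $k<\ell$ we have
\[
\delta|u^k|^{-2}\le|u^\ell|^2/|u^{\ell-1}|^2\le C|u^\ell|\le C\mu_\ell^{10}.
\]
Since $\Delta_0=0$ and $\prod_{k<\ell}\mu_k^{-2}\le\mu_\ell^{-2}$, induction yields $\Delta_k\le C\ell\mu_\ell^8\le\mu_\ell^7$ for $k\le\ell$. One more application of \eqref{eq:diff} and \eqref{eq:orbit} shows that $\tilde p^{\ell+1}$ is still close to $p^\dagger$, and that
\[
|\tilde u^{\ell+1}|\le2|u^{\ell+1}|+C\delta\le C\sqrt\delta .
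\]

The first three formulas in \eqref{eq:normal} now give $|\tilde u^{\ell+2}|+|\tilde\gamma^{\ell+2}|\le C\delta$. If some $\tilde\gamma_j^{\ell+1}$ vanish, the same holds with the modified dual basis of Lemma~\ref{le:step}. The superfluous neurons may move far in this step, but the second inequality in \eqref{eq:eb} does not depend on $v$. Hence $\|\Psi(\tilde p^{\ell+2})-\bx^\dagger\|_{L^\infty}\le C\delta$, and $k_*\le\ell+2$ if $\lambda_0\ge1$ is large enough. If $k_*\le\ell+1$, the error estimate follows from both inequalities in \eqref{eq:eb}. Finally, $\delta<\mu_\ell^{20}\le\exp(-2^{\ell+2})$ for small $r$, which gives the bound on $k_*$.
\end{proof}

\subsection*{Conclusion}
Choosing a shallow coder too large does not destroy the local quadratic convergence of Gauss--Newton's method, whatever the injective operator $F$ is. Near almost every sparse solution, the usual ball of convergence is replaced by a set of density one. The results are local, and the constants other than $\kappa$ depend on $F$ and $p^\dagger$. We have not treated degenerate inner weights, solutions in which several neurons coincide, or deep coders.

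\end{document}
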